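# Tight Sample Bounds for Minimum Cost Seed Selection in Competitive Influence Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Minimum cost seed selection asks for a cheap seed set whose influence in an $n$-node competitive network reaches a threshold $\mu$. Existing guarantees use about $n/\eta^2$ reverse samples, up to a logarithmic factor, where $\eta$ is the relative slack in the threshold. This paper determines how many samples are needed by algorithms that access the propagation probabilities only through sampling. With arbitrary seed costs, our lower and upper bounds agree up to a constant factor for every bounded cost ratio $\alpha$, every sufficiently small $\eta$, and every threshold between a large constant and a small constant fraction of $n$. The answer is $\Theta(n\eta^{-2}\ln(n/\mu))$ for $\alpha=1$ and $\Theta(n\ln(n/\mu)+n/\eta+n/(\mu\eta^2))$ for fixed $\alpha\ge2$. The transition between these cases is also determined. Thus, when $\mu\ge1/\eta$, a constant slack in cost makes the dependence on $1/\eta$ linear, and no further reduction is possible. The algorithm attaining these bounds uses exhaustive search. The second sample size is also attained in polynomial time with cost ratio $\ln(1/\eta)+6$.**

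***Index Terms*—Competitive influence maximization, minimum cost seed selection, reverse influence sampling, sample complexity, lower bounds.**

## I. Introduction

Minimum cost seed selection is the problem faced by a newcomer to a social network in which competitors have already placed their seeds. The newcomer must win $\mu$ users in expectation while paying as little as possible [1]. Exact evaluation of the influence is #P-hard, so algorithms with guarantees work from random samples, and the number of samples governs their efficiency.

Hong, Qian and Tang [2] introduced Competitive Reverse Reachable (CRR) sets for this purpose. Their greedy algorithm CRIEG aims at influence $\mu/(1+\eta)$, and its cost is compared with that of the cheapest set of influence $\mu/(1-\eta)$. The prescribed sample size has order $n\eta^{-2}\ln n$ when the competitors hold at most half of the nodes. Without competitors, Han et al. [3] obtain cost ratio $O(\ln(1/\eta))$ from $O(n\eta^{-2}\ln(n/\mu))$ samples at constant confidence. Both analyses control, to precision $\eta$, the estimate of every set that the algorithm might return.

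In this paper, we determine how far these sample sizes can be reduced. For a cost ratio $\alpha\ge1$, let

$$L=\ln\frac n\mu,\qquad \gamma=\max\{\eta,\min\{\alpha-1,1\}\},\qquad \kappa=\min\{\lceil1/\gamma\rceil-1,\lfloor\mu\rfloor\},$$

$$\Phi=n\left(\frac{L}{\gamma^2}+\frac1{\gamma\eta}+\frac{1+\kappa\ln(en/\kappa)}{\mu\eta^2}\right),\tag{1}$$

where $\kappa\ln(en/\kappa)=0$ for $\kappa=0$. Here $\gamma$ is the usable slack in cost, and $\kappa$ bounds the number of selected seeds that are individually too expensive for that slack. There are three contributions.

1) **A lower bound.** There is an absolute constant $C$ such that, for $\eta\le1/C$ and $C\alpha\le\mu\le n/C$, every sampling algorithm needs $\Phi/(C\alpha^2)$ samples. This holds with unlimited computation, and even if every sample reveals a whole live-edge graph. The instances are acyclic, with one competitor seed and at most three different costs.

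2) **A matching upper bound.** With exhaustive search, $O(\Phi)$ CRR sets suffice. Hence (1) is the optimal order for bounded $\alpha$ in the range above. Table I lists three cases.

3) **A polynomial-time algorithm.** Cost ratio $\ln(1/\eta)+6$ is attainable with the sample size in the last row of Table I. For $\mu\ge1/\eta$, this replaces the bound $nL/\eta^2$ by $nL+n/\eta$. To our knowledge, the improvement is new even without competitors.

**TABLE I.** Optimal sample size for $\eta\le1/C$, $C\alpha\le\mu\le n/C$ and success probability $2/3$

| Cost ratio | Number of samples |
|---|---|
| $1\le\alpha\le1+\eta$ | $\Theta(nL/\eta^2)$ |
| fixed $\alpha\in(1,2)$ | $\Theta(nL+n/\eta+n\ln n/(\mu\eta^2))$ |
| fixed $\alpha\ge2$ | $\Theta(nL+n/\eta+n/(\mu\eta^2))$ |

Section II discusses earlier results, and Section III fixes the model. Section IV develops the estimates and algorithms. Section V gives their guarantees and the lower bound, and Section VI concludes. The longer upper-bound proofs are in the Appendix.

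## II. Related Work

The greedy analysis of submodular cover is due to Wolsey [4], and Goyal et al. [5] gave a bicriteria version for seed selection. Reverse influence sampling was introduced by Borgs et al. [6]. Recent work removes the seed budget from its running time for cardinality-constrained maximization [7], [8].

The closest results are [2] and [3]. We take the representation of competitive influence from [2, Theorem 1]. We do not use [2, Theorem 3]. Its proof bounds every marginal gain below by one, whereas a node that is already won with certainty can have gain zero. Han et al. [3] count infeasible sets using the fact that a set has influence at least its size, and Lemma 1 below is a local form of their count. They also test candidate solutions on fresh samples, but their worst-case sample bound remains quadratic in $1/\eta$.

Lower bounds are known for related tasks. Sadeh, Cohen and Kaplan [9] show that estimating the influence of one node can take $\Omega(n/\eta^2)$ simulations. Our term $n/(\mu\eta^2)$ rests on the same phenomenon, a rare but large cascade. Kehne [10] gives matching bounds, quadratic in the inverse accuracy, for maximum coverage from samples, using disjoint subproblems in the lower bound. Our construction also uses disjoint blocks, but it must withstand an algorithm that overspends.

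Linear dependence on $1/\eta$ is known from element sampling when the benchmark covers every element [11]. Here the benchmark covers only part of the network. The nearest analogue we know is due to Bousquet and Zhivotovskiy [12], who obtain fast agnostic learning rates by abstaining where good classifiers disagree. In our setting, disagreement between good seed sets is exploited by taking their union. Localized deviation bounds and change-of-measure arguments are standard statistical tools, and we prove the forms that we need.

## III. Problem Definition and Notations

An instance has a directed graph $G(V,E)$ with $n$ nodes, propagation probabilities $\omega(e)$, positive costs $c(v)$, and competitor seed sets $I_1,\ldots,I_k$ with union $H$. A live-edge graph $g$ keeps each edge $e$ independently with probability $\omega(e)$. In the model of [1], [2], a non-seed node chooses uniformly among the influences that reach it first, and every seed of the newcomer counts fully.

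Formally, given $g$ and a root $u$, assign a score to each node $v$. If $u\in H$, then $u$ has score 1 and all other nodes have score 0. If $u\notin H$, let $d=\operatorname{dist}_g(H,u)$, possibly infinite. The score of $v$ is

- $1$ if $\operatorname{dist}_g(v,u)<d$;
- $1/(1+j)$ if $\operatorname{dist}_g(v,u)=d<\infty$, where $j$ competitors are at distance $d$ from $u$;
- $0$ otherwise.

For a uniformly random root, these scores form a *CRR set*. Let $X(Q)$ be the largest score in $Q$, with $X(\emptyset)=0$. Theorem 1 of [2] states that the influence is

$$\sigma(Q)=n\,\mathbb E X(Q).$$

A batch of $R$ independent CRR sets gives the estimate $\hat\sigma(Q)=(n/R)\sum_{i=1}^R X_i(Q)$. Both functions are monotone and submodular. The root always has score 1, so $\sigma(Q)\ge|Q|$ and $\sigma(V)=\hat\sigma(V)=n$. We write

$$\sigma(Q\mid T)=\sigma(Q\cup T)-\sigma(T)=n\,\mathbb E\,(X(Q)-X(T))_+,$$

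and define $\hat\sigma(Q\mid T)$ likewise.

Throughout, $0<\eta\le1/2$ and $1\le\mu\le(1-\eta)n$. Put $\mu_-=\mu/(1+\eta)$ and $\mu_+=\mu/(1-\eta)$, and note that $\mu_-\le(1-\eta/2)\mu$. As in [2], let $Q^*$ be a cheapest set with $\sigma(Q^*)\ge\mu_+$. Write $c^*=c(Q^*)$.

**Definition 1** *A set $Q$ is an $(\alpha,\eta)$-solution if $\sigma(Q)\ge\mu_-$ and $c(Q)\le\alpha c^*$. A sampling algorithm receives the whole instance except $\omega$, together with $R$ independent samples. Given $n,\mu,\eta,\alpha$, let $R_{\rm crr}$ be the least number of CRR sets from which some sampling algorithm finds an $(\alpha,\eta)$-solution with probability at least $2/3$ on every instance. Define $R_{\rm graph}$ in the same way, with whole live-edge graphs as samples.*

A CRR set can be generated from a live-edge graph, so $R_{\rm graph}\le R_{\rm crr}$. CRIEG and the algorithms of [3] access $\omega$ only through samples.

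## IV. The Proposed Approach

Suppose that a set looks as good as a reference set but is in fact worse. We show that the two sets must then win substantially different users. In that case the deficit can be repaired by buying more seeds.

### A. Estimation Around a Reference Set

The first lemma says that few sets have a small gain over a fixed set.

**Lemma 1** *For every $T\subseteq V$,*

$$\sum_{Q\subseteq V}e^{-2L\sigma(Q\mid T)}\le e^{\mu+2\sigma(T)}.$$

**Proof** Let $p_u$ be the expectation of $X(T)$ given root $u$, and let $A=\{u:p_u>1/2\}$. Since $\sum_up_u=\sigma(T)$, we have $|A|\le2\sigma(T)$. A root in $Q$ gives $X(Q)=1$, so

$$\sigma(Q\mid T)\ge\sum_{u\in Q}(1-p_u)\ge|Q\setminus A|/2.$$

The sum is therefore at most $\sum_Q(\mu/n)^{|Q\setminus A|}=2^{|A|}(1+\mu/n)^{n-|A|}\le e^{2\sigma(T)+\mu}$. □

**Definition 2** *Let $0<\zeta\le\theta\le1/6$ and $M=\max\{\mu,\sigma(T)\}$. An estimate $\hat\sigma$ is accurate around $T$ if, for all $Q\subseteq V$,*

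$$|\hat\sigma(T)-\sigma(T)|\le2\zeta M,\tag{2}$$

$$|\hat\sigma(Q\mid T)-\sigma(Q\mid T)|\le2\theta\sigma(Q\mid T)+\zeta M,\tag{3}$$

$$\hat\sigma(T\mid Q)\ge(1-\theta)\sigma(T\mid Q)-\theta\sigma(Q\mid T)-\zeta M.\tag{4}$$

We will take $\zeta$ proportional to $\eta$, while $\theta$ can be much larger.

**Lemma 2** *Fix $T$ and $t>0$. A batch of size*

$$R(\theta,\zeta,t)=\left\lceil n\left(\frac{2L}{\theta^2}+\frac3{\theta\zeta}+\frac t{\mu\zeta^2}\right)\right\rceil\tag{5}$$

*is accurate around $T$ with probability at least $1-5e^{-t}$. Inequality (2) alone fails with probability at most $2e^{-t}$.*

**Proof** Let $Y\in[0,1]$ have mean $y$, and let $0<\lambda\le1$. From $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{\pm\lambda Y}\le e^{\pm\lambda y+\lambda^2y}$. For the mean $\bar Y$ of $R$ independent copies and either sign, Markov's inequality gives

$$\Pr\{\pm(\bar Y-y)>\lambda y+\ell/(\lambda R)\}\le e^{-\ell}.\tag{6}$$

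Taking $Y=X(T)$, $\lambda=\zeta$ and $\ell=t$ proves the claim about (2).

For each $Q$, now take $\lambda=\theta$ and $\ell_Q=2L\sigma(Q\mid T)+\mu+2\sigma(T)+t$. Apply both tails of (6) to $(X(Q)-X(T))_+$, and the lower tail to $(X(T)-X(Q))_+$. By Lemma 1, these events have total probability at most $3\sum_Qe^{-\ell_Q}\le3e^{-t}$. Moreover, (5) and $\zeta\le\theta$ give

$$\frac{n\ell_Q}{\theta R}\le\theta\sigma(Q\mid T)+\frac{n(3+t/\mu)M}{\theta R}\le\theta\sigma(Q\mid T)+\zeta M.$$

This yields (3) and (4). □

**Lemma 3** *Let $\hat\sigma$ be accurate around $T$, let $\sigma(Q)\le\sigma(T)$, and put $x=\sigma(T\mid Q)$. Then*

$$\hat\sigma(T\mid Q)\ge(1-2\theta)x-\zeta M,\tag{7}$$

$$\sigma(T)-\sigma(Q)\le\hat\sigma(T)-\hat\sigma(Q)+4\theta x+2\zeta M.\tag{8}$$

**Proof** Put $y=\sigma(Q\mid T)$. Then $x-y=\sigma(T)-\sigma(Q)\ge0$. So (4) implies (7), and (3) implies $\hat\sigma(Q\mid T)\le y+2\theta x+\zeta M$. Subtracting this from (7) gives (8). □

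### B. The Algorithms

Both algorithms use estimates $\hat\sigma_1,\hat\sigma_2$ from two independent batches. The first selects a set by exhaustive search and then repairs its deficit.

**Algorithm 1: Select and Repair**

1. Let $Q_1$ be a cheapest set with $\hat\sigma_1(Q_1)\ge\mu$.
2. Let $Q_2$ be a cheapest set $P$ satisfying
$$\hat\sigma_2(Q_1)+\tfrac12\hat\sigma_2(P\mid Q_1)\ge(1-\eta/4)\mu.\tag{9}$$
If there is none, let $Q_2=V$.
3. Return $Q_1\cup Q_2$.

The second is CRIEG with its stopping test moved to a separate batch. It takes a ground set $U\subseteq V$ and breaks ties in a fixed order.

**Algorithm 2: Validated Greedy**

1. Set $Q=\emptyset$.
2. While $\hat\sigma_2(Q)<\mu$ and $Q\ne U$, add the node $v\in U\setminus Q$ that maximizes $\hat\sigma_1(\{v\}\mid Q)/c(v)$.
3. Return $Q$ if $\hat\sigma_2(Q)\ge\mu$. Otherwise report failure.

## V. Theoretical Studies

We first bound the number of samples these algorithms use. We then show that every term of (1) is necessary.

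### A. Approximation Guarantees

**Theorem 1** *Let $\alpha\ge1$ and $0<\delta\le1/3$. With $O(\Phi+n\ln(1/\delta)/(\mu\eta^2))$ CRR sets, Algorithm 1 returns an $(\alpha,\eta)$-solution with probability at least $1-\delta$.*

For Algorithm 2, fix

$$\theta=1/6,\qquad\zeta=\eta/14,\qquad\mu_0=(1-12\zeta)\mu_+,\qquad\beta=1+\ln(2/\eta).$$

Let $v^1,v^2,\ldots$ be the greedy order of all of $U$, which depends only on the first batch. Put $Q^j=\{v^1,\ldots,v^j\}$ and $\tau_j=c(Q^j)/c^*$. Let $f$ be the piecewise linear function with $f(\tau_j)=\sigma(Q^j)$.

With exact influences, the greedy deficit decays like $e^{-\tau}$. The next lemma shows that the constant relative error $\theta$ delays this decay by only one unit of $c^*$.

**Lemma 4** *Suppose that $Q^*\subseteq U$ and $\hat\sigma_1$ is accurate around $Q^*$. If $\sigma(Q^j)\le\sigma(Q^*)$, then*

$$f(\tau)\ge(1-e^{1-\tau}-5\zeta)\mu_+\qquad(0\le\tau\le\tau_j).\tag{10}$$

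*In particular, every prefix of cost at least $\beta c^*$ has influence at least $\mu_0$.*

Because the prefixes are nested, testing all of them costs no more than testing two.

**Lemma 5** *Fix a chain of nested sets, and draw $\hat\sigma$ independently with batch size (5). With probability at least $1-4e^{-t}$, every member with $\sigma<\mu_-$ has $\hat\sigma<\mu$, and every member with $\sigma\ge\mu_0$ has $\hat\sigma\ge\mu$.*

**Proof** Apply (2) to the largest member of the first kind and the smallest member of the second kind, when they exist. The first estimate is below $\mu_-+2\zeta\mu<\mu$. The second is at least $(1-\eta/7)(1-6\eta/7)\mu_+\ge\mu$. Monotonicity of $\hat\sigma$ covers the other members. □

**Theorem 2** *Let $0<\delta\le1/3$. With*

$$O\left(nL+\frac n\eta+\frac{n\ln(1/\delta)}{\mu\eta^2}\right)$$

*CRR sets, each of the following holds with probability at least $1-\delta$.*

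*(a) Algorithm 2 with $U=V$ returns a set $Q^h$ with $\sigma(Q^h)\ge\mu_-$ and $c(Q^h)\le\beta c^*+c(v^h)$. If $\epsilon>0$ satisfies $\sigma(Q^j)-\sigma(Q^{j-1})\ge\epsilon c(v^j)$ for all $1\le j<h$, then also*

$$c(Q^h)\le\left(2+\max\left\{0,\ln\frac{\mu_+}{\epsilon c^*}\right\}\right)c^*+c(v^h).$$

*(b) A variant returns a $(\ln(1/\eta)+6,\eta)$-solution, in time polynomial in the input size, $1/\eta$ and $\ln(1/\delta)$.*

The second cost bound in (a) is of the type given in [2, Theorem 4]. Part (b) removes the cost of the last seed and matches the ratio of [3] up to an additive constant.

### B. Lower Bounds on the Sample Size

Assume in this subsection that $\eta\le1/C$ and $C\alpha\le\mu\le n/C$, where $C$ is a sufficiently large absolute constant. An edge has *strength* $x$ if its probability is $1-e^{-x/n}$.

**Lemma 6** *Suppose that two experiments with $R$ live-edge graphs differ only in one edge. Its strength is $x>0$ under $\Pr_0$ and $x+\Delta\ge x$ under $\Pr_1$. The edge may be chosen at random beforehand, with the same law in both experiments. Then every event $\mathcal E$ satisfies*

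$$\Pr\nolimits_1(\mathcal E)^2\le\Pr\nolimits_0(\mathcal E)\exp\left(\frac{R\Delta^2}{nx}\right).$$

**Proof** The two edge probabilities satisfy $0\le p_1-p_0\le e^{-x/n}\Delta/n$ and $p_0(1-p_0)\ge e^{-2x/n}x/n$. The likelihood ratio $\Lambda$ therefore has

$$\mathbb E_0\Lambda^2=\left(1+\frac{(p_1-p_0)^2}{p_0(1-p_0)}\right)^R\le e^{R\Delta^2/(nx)}.$$

Apply the Cauchy–Schwarz inequality to $\Pr_1(\mathcal E)=\mathbb E_0[\Lambda\mathbf 1_{\mathcal E}]$. □

**The network.** Let $W=\lceil n/2\rceil$, and let $r,b$ be positive integers with $rb\le n/4$. The network has the following parts, and all remaining nodes are isolated.

- A hub $z$ has edges of probability one to $W-1$ leaves.
- The only competitor seed $s$ starts a path $s\to s'\to z$ whose edges have probability one.
- A base node $a$ has an edge of probability one to a node $a'$, and an edge of strength $x_a$ to $z$.
- There are $r$ blocks of $b$ *candidates*, each with an edge to $z$. In each block, one *special* candidate has strength $x_0+\Delta$ and the others have strength $x_0$.

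This is the *plain* network. The *covered* network also has an edge of probability one from $a'$ to every candidate. Put $\chi=1$ in the plain network and $\chi=0$ in the covered one.

The competitor reaches $z$ at time 2. In the covered network, $a$ wins every candidate, but its influence would reach $z$ through them only at time 3. So a candidate's edge to $z$ helps only when that candidate is itself a seed. This allows many candidates whose marginal gains are far below one.

For a set $S$ of candidates with total strength $x(S)$, it follows that

$$\sigma(\{a\}\cup S)=2+\chi|S|+(1-\chi)rb+\psi(x_a+x(S)),\tag{11}$$

where $\psi(x)=W(1-e^{-x/n})$. We have $\psi(x)\le x$. Since $\psi'=(W-\psi)/n$ and $\mu_+\le n/4$, we also have

$$\psi'(x)\ge1/4\quad\text{whenever }\psi(x)\le\mu_+.\tag{12}$$

**Lemma 7** *Let $x_0>0$, $q=\lfloor\alpha r\rfloor-r$, and*

$$\Delta=\frac{2q(x_0+4\chi)+24\eta\mu}{r}.$$

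*If $rb\le n/4$ and*

$$2+\chi r+(1-\chi)rb+r(x_0+\Delta)\le\mu,\tag{13}$$

*then*

$$R_{\rm graph}\ge\frac{nx_0}{\Delta^2}\ln\frac b{128\alpha}.$$

**Proof** Let $P$ be the set of special candidates. By (11) and (13), $\sigma(\{a\}\cup P)\le\mu$ when $x_a=0$. As $x_a$ grows, this influence tends to a value above $W>\mu_+$. Choose $x_a$ so that it equals $\mu_+$. This choice does not depend on the positions of the special candidates.

Give every candidate cost 1. Give $a$ a cost $\nu>0$ so small that $\alpha(r+\nu)<\lfloor\alpha r\rfloor+1$, and give all other nodes cost $\alpha r+1$. Then $c^*\le r+\nu$. Hence an $(\alpha,\eta)$-solution consists of a set $S$ of at most $r+q$ candidates, and possibly $a$.

Suppose that $|S\cap P|\le r/2$. Then

$$x(P)-x(S)\ge r\Delta/2-qx_0=4\chi q+12\eta\mu.$$

By (11) and (12),

$$\sigma(\{a\}\cup S)\le\mu_++\chi q-\tfrac14(4\chi q+12\eta\mu)=\mu_+-3\eta\mu<\mu_-.$$

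So every solution contains more than $r/2$ special candidates.

Now choose the special positions uniformly and independently. The algorithm's input, apart from its samples, does not depend on them. Let $\mathcal E_i$ be the event that the output contains the special candidate of block $i$ and at most $8\alpha$ candidates of that block. A solution exceeds this limit in at most $r/8$ blocks, so success implies at least $3r/8$ of the events $\mathcal E_i$. If the success probability is at least $2/3$, some $i$ has $\Pr(\mathcal E_i)\ge1/4$.

Compare this with the experiment in which the special edge of block $i$ has strength $x_0$. There its position is independent of the output, so $\mathcal E_i$ has probability at most $8\alpha/b$. Lemma 6 gives

$$\frac1{16}\le\frac{8\alpha}b\exp\left(\frac{R\Delta^2}{nx_0}\right),$$

which proves the claim. □

**Theorem 3** *There is an absolute constant $C$ such that $R_{\rm graph}\ge\Phi/(C\alpha^2)$ whenever $\alpha\ge1$, $\eta\le1/C$ and $C\alpha\le\mu\le n/C$.*

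**Proof** We treat the four summands of (1) separately. Note that $\eta\le\gamma\le1$ and $q\le(\alpha-1)r\le\gamma\alpha r$.

*1) The term $nL/\gamma^2$.* Use the plain network with

$$r=\lfloor\mu/(48\alpha)\rfloor,\qquad b=\lfloor n/(4r)\rfloor,\qquad x_0=1.$$

The left side of (13) is at most $2+12\alpha r+24\eta\mu\le\mu$. Since $r\ge\mu/(96\alpha)$, we have $\Delta=O(\gamma\alpha)$. Also $b\ge6\alpha n/\mu$, so $\ln(b/(128\alpha))\ge L/2$. Lemma 7 gives $\Omega(nL/(\gamma^2\alpha^2))$.

*2) The term $n/(\gamma\eta)$.* Use the covered network with

$$b=\lceil256\alpha\rceil,\qquad r=\lfloor\mu/(4b)\rfloor,\qquad x_0=\frac{\eta\mu}{4\gamma\alpha r}.$$

Here $rb\le\mu/4$, $rx_0\le\mu/4$ and $r\Delta\le25\eta\mu$, so (13) holds. Since $r=\Omega(\mu/\alpha)$, Lemma 7 gives

$$\Omega\left(\frac{nr}{\gamma\alpha\eta\mu}\right)=\Omega\left(\frac n{\gamma\eta\alpha^2}\right).$$

*3) The term $n\kappa\ln(en/\kappa)/(\mu\eta^2)$.* We may assume $\kappa\ge1$. Then $\gamma<1$, so $\alpha<2$ and $\alpha-1\le\gamma$. Use the plain network with

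$$r=\min\{\kappa,\lfloor\mu/8\rfloor\},\qquad b=\lfloor n/(4r)\rfloor,\qquad x_0=\mu/(4r).$$

As $(\alpha-1)r\le\gamma\kappa<1$, we have $q=0$ and $\Delta=24\eta\mu/r$. The left side of (13) is at most $2+3\mu/8+24\eta\mu\le\mu$. Moreover, $r\ge\kappa/16$, $b\ge n/(8\kappa)$ and $n/\kappa\ge C$. Hence $\ln(b/(128\alpha))\ge\frac12\ln(en/\kappa)$, and Lemma 7 gives $\Omega(n\kappa\ln(en/\kappa)/(\mu\eta^2))$.

*4) The term $n/(\mu\eta^2)$.* Use the network with no candidates. Let $a$ cost 1 and every other node cost $\alpha+1$. Consider two strengths of the edge $a\to z$, defined by

$$2+\psi(x)=(1-\eta)\mu,\qquad2+\psi(x+\Delta)=\mu_+.$$

Then $x\ge\mu/2$, and (12) gives $\Delta\le12\eta\mu$. At the larger strength, $\{a\}$ is the only $(\alpha,\eta)$-solution. At the smaller strength it is not a solution, because $(1-\eta)\mu<\mu_-$. Apply Lemma 6 to the event that the output is $\{a\}$. This gives $4/9\le\frac13e^{288R\eta^2\mu/n}$, so $R=\Omega(n/(\mu\eta^2))$.

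The largest of the four summands is at least $\Phi/4$, which completes the proof. □

Theorems 1 and 3 together give the main result.

**Theorem 4** *Fix $\alpha_0\ge1$. Uniformly over $1\le\alpha\le\alpha_0$, $\eta\le1/C$ and $C\alpha\le\mu\le n/C$, both $R_{\rm crr}$ and $R_{\rm graph}$ are $\Theta(\Phi)$, with constants depending only on $\alpha_0$.*

The case $\alpha=1$ also limits any analysis based on uniformly precise estimates. Suppose that $|\hat\sigma(Q)-\sigma(Q)|\le\eta\sigma(Q)$ for all $Q$, as follows by telescoping from assumption (4) of [2]. Then the cheapest set with $\hat\sigma\ge\mu$ is a $(1,\eta)$-solution. In the range of Theorem 4, any estimator with this property at confidence $2/3$ therefore needs $\Omega(nL/\eta^2)$ samples. Theorem 2 shows that seed selection can succeed with fewer.

## VI. Conclusion

For bounded cost ratios and the parameter range of Theorem 4, the sample complexity of competitive minimum cost seed selection is given by (1), and whole live-edge graphs are no more useful than CRR sets in the worst case. The previously used sample size is essentially the price of cost ratio one. With constant slack in cost and a large threshold, the optimal size is $\Theta(n\ln(n/\mu)+n/\eta)$. A greedy algorithm attains this size at the usual logarithmic ratio.

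Three questions remain. First, our bounds differ by a factor of order $\alpha^2$ when $\alpha$ grows. Second, the hard instances use unequal costs, so unit costs may admit smaller samples. Third, the covered network relies on the competitor's arrival time, and we do not know whether the term $n/\eta$ is necessary for whole-graph samples without competitors. Our lower bounds concern sampling and do not bound the running time of algorithms that read the probabilities directly.

## Appendix

**Proof of Theorem 1** Use batches of size (5) with

$$\theta=\gamma/200,\qquad\zeta=\eta/200,\qquad t=\kappa\ln(en/\kappa)+\ln(20/\delta).$$

This has the stated order.

Call a node *heavy* if its cost exceeds $\gamma c^*$, and *light* otherwise. For each set $K$ of at most $\kappa$ heavy nodes, fix a set $J_K$ that maximizes $\sigma(K\cup J)$ over sets $J$ of light nodes with $c(J)\le c^*$. Put $T_K=K\cup J_K$. These sets do not depend on the samples. There are at most $(en/\kappa)^\kappa$ of them, where this expression means 1 if $\kappa=0$.

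By Lemma 2, with probability at least $1-\delta$, the estimate $\hat\sigma_1$ is accurate around $\emptyset$, $Q^*$ and every $T_K$, and $\hat\sigma_2$ is accurate around $Q_1$. For the last event we condition on the first batch. Assume that all these events hold.

*Influence.* There is nothing to prove if $\sigma(Q_1)\ge\mu$ or $Q_2=V$. Otherwise $Q_2$ satisfies (9), and (2) and (3) around $Q_1$ give

$$\sigma(Q_1)+\sigma(Q_2\mid Q_1)\ge(1-\eta/4-3\zeta)\mu\ge\mu_-.$$

*Cost.* By (2), $\hat\sigma_1(Q^*)\ge(1-2\zeta)\mu_+\ge\mu$. Thus $c(Q_1)\le c^*$, and it remains to show $c(Q_2)\le(\alpha-1)c^*$.

Let $\xi=\mu-\sigma(Q_1)$ be the deficit. If $\xi\le\eta\mu/8$, then $\hat\sigma_2(Q_1)\ge(1-\eta/8-2\zeta)\mu$. The empty set then satisfies (9), and we are done.

Suppose that $\xi>\eta\mu/8$. Accuracy around $\emptyset$ gives

$$\xi\le\hat\sigma_1(Q_1)-\sigma(Q_1)\le(2\theta+\zeta)\mu.$$

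This rules out $\gamma=\eta$, so $\gamma\le\alpha-1$.

Let $K$ be the set of heavy nodes in $Q_1$. Then $|K|<1/\gamma$ and $|K|\le\sigma(Q_1)<\mu$, so $|K|\le\kappa$. By the choice of $J_K$, we have $\sigma(T_K)\ge\sigma(Q_1)$. Put $x=\sigma(T_K\mid Q_1)=\sigma(J_K\mid Q_1)$. Then $M=\max\{\mu,\sigma(T_K)\}\le\mu+x$. Inequalities (8) and (2) around $T_K$ yield

$$\xi\le\hat\sigma_1(Q_1)-\sigma(Q_1)\le4\theta x+4\zeta M\le8\theta x+4\zeta\mu.$$

Since $4\zeta\mu<\xi/2$, we obtain $x\ge\xi/(16\theta)\ge12\xi/\gamma$.

Split $J_K$ into singletons, and merge two parts whenever their total cost is at most $\gamma c^*$. At the end, at most one part costs $\gamma c^*/2$ or less, so there are at most $2/\gamma+1\le3/\gamma$ parts. By submodularity, some part $P$ has $\sigma(P\mid Q_1)\ge\gamma x/3\ge4\xi$.

Accuracy of $\hat\sigma_2$ around $Q_1$ now gives

$$\hat\sigma_2(P\mid Q_1)\ge2\xi-\zeta\mu,\qquad\hat\sigma_2(Q_1)\ge\mu-\xi-2\zeta\mu.$$

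Hence $P$ satisfies (9), and $c(Q_2)\le c(P)\le\gamma c^*\le(\alpha-1)c^*$. □

**Proof of Lemma 4** Write $\hat\sigma=\hat\sigma_1$ and $M=\sigma(Q^*)$. Let $\hat f$ interpolate the values $\hat\sigma(Q^i)$ at the points $\tau_i$, and let $\rho_i$ be its slope on $[\tau_i,\tau_{i+1}]$. By submodularity and the greedy rule, the slopes are nonincreasing and

$$\rho_i\ge\hat\sigma(Q^*\mid Q^i)\ge\hat\sigma(Q^*)-\hat\sigma(Q^i).$$

Thus $\hat f'\ge\hat\sigma(Q^*)-\hat f$ on each segment. Integration gives

$$\hat\sigma(Q^*)-\hat f(\tau)\le e^{-\tau}\hat\sigma(Q^*).\tag{14}$$

For $\theta=1/6$ we have $4\theta=1-2\theta$. So (7) and (8) show that every $Q$ with $\sigma(Q)\le M$ satisfies

$$M-\sigma(Q)\le\hat\sigma(Q^*)-\hat\sigma(Q)+\hat\sigma(Q^*\mid Q)+3\zeta M.\tag{15}$$

Inequality (10) is trivial when its right side is negative, so assume that it is nonnegative. Then $\tau\ge1$. Choose $i<j$ with $\tau\in[\tau_i,\tau_{i+1}]$. Apply (15) to $Q^i$ and $Q^{i+1}$, bound both terms $\hat\sigma(Q^*\mid\cdot)$ by $\rho_i$, and interpolate:

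$$M-f(\tau)\le\hat\sigma(Q^*)-\hat f(\tau)+\rho_i+3\zeta M.$$

All slopes to the left of $\tau$ are at least $\rho_i$, so $\rho_i\le\hat f(\tau)-\hat f(\tau-1)$. By (14) and (2),

$$M-f(\tau)\le e^{1-\tau}(1+2\zeta)M+3\zeta M\le(e^{1-\tau}+5\zeta)M.$$

Since $M\ge\mu_+$, this proves (10).

For the last claim, a prefix with influence above $M$ needs no argument. For any other prefix, use (10) and $e^{1-\beta}=7\zeta$. □

**Proof of Theorem 2** Use batches of size $R(1/6,\eta/14,\ln(13/\delta))$. We apply Lemma 2 once, to $\hat\sigma_1$ around $Q^*$, and Lemma 5 at most twice, each time conditioning on the earlier batches. The total failure probability is at most $\delta$.

*(a)* The algorithm returns a set because $\hat\sigma_2(V)=n$. Lemma 5, applied to the greedy prefixes, gives $\sigma(Q^h)\ge\mu_-$ and $\sigma(Q^{h-1})<\mu_0$. Lemma 4 then gives $\tau_{h-1}<\beta$, which is the first cost bound.

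For the second, put $\tau^\circ=1+\max\{0,\ln(\mu_+/(\epsilon c^*))\}$. If $\tau_{h-1}\ge\tau^\circ$, then (10) implies

$$\epsilon c^*(\tau_{h-1}-\tau^\circ)\le f(\tau_{h-1})-f(\tau^\circ)\le e^{1-\tau^\circ}\mu_+\le\epsilon c^*.$$

In either case $\tau_{h-1}\le\tau^\circ+1$, as required.

*(b)* Let $B_i=2^i\min_vc(v)$ and $U_i=\{v:c(v)\le B_i\}$. Let $P_i$ be the shortest prefix of the $\hat\sigma_1$-greedy order of $U_i$ that costs at least $\beta B_i$, or all of $U_i$ if there is no such prefix. Then $c(P_i)\le(\beta+1)B_i$. The sets $S_i=P_0\cup\cdots\cup P_i$ form a chain with $c(S_i)\le2(\beta+1)B_i$. The chain reaches $V$ once $B_i\ge c(V)$, so its length is polynomial in the input size.

The variant finds the first $i$ with $\hat\sigma_2(S_i)\ge\mu$. It then runs Algorithm 2 on $U_{i+1}$, using a third batch for the stopping test. It returns the cheaper of $S_i$ and that output, or $S_i$ if the run fails. By Lemma 5, the returned set has influence at least $\mu_-$.

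Let $i^*$ be the first index with $B_{i^*}\ge c^*$. Then $B_{i^*}<2c^*$ and $Q^*\subseteq U_{i^*}$. The set $P_{i^*}$ either contains $Q^*$ or costs at least $\beta c^*$. In both cases $\sigma(P_{i^*})\ge\mu_0$, using Lemma 4 in the second. Hence $i\le i^*$ and $B_i<2c^*$.

If $c^*>2B_i$, then $c(S_i)<(\beta+1)c^*$. Otherwise $Q^*\subseteq U_{i+1}$, so the final run succeeds by Lemma 5. As in (a), its output costs at most $\beta c^*+2B_i<(\beta+4)c^*$. Finally, $\beta+4<\ln(1/\eta)+6$. □
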